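# Fiducial inference for Cox models with a smooth baseline hazard: a threshold at fractional smoothness 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fiducial distribution of Cui, Hannig and Edlefsen for the Cox model satisfies a Bernstein–von Mises theorem when the baseline hazard is unrestricted. Its authors note that a smoothness restriction would reweight it by the probability that the data generating algorithm can be inverted. We determine the effect of this reweighting when the log baseline hazard is restricted to a Nikol'skii ($L^2$-Hölder) ball of order $s>1$. We assume one bounded covariate, censoring at a fixed time, and a smooth true log hazard interior to the ball. The answer depends on the fractional part $\alpha$ of $s$. If $0<\alpha<3/4$, the Bernstein–von Mises theorem continues to hold. Under a non-orthogonality condition, which is generic when the true coefficient is nonzero, it fails for every $\alpha\ge 3/4$. For $\alpha>3/4$ the fiducial error then has exact order $n^{-2(1-\alpha)}$ and coverage tends to zero. Under the same condition, the fiducial distribution is inconsistent for integer $s$ and every sufficiently large radius.

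**Keywords:** Bernstein–von Mises theorem, Cox model, Fiducial inference, Lower bound, Nikol'skii class, Prékopa–Leindler inequality

## 1 Introduction

Fiducial inference, which goes back to Fisher (1930), aims to produce a distribution for a parameter without a prior. In its generalized form (Hannig et al., 2016), a data generating algorithm is solved for the parameter, and auxiliary draws that admit no solution are discarded.

Large sample justifications are now available in several settings. Borgert and Hannig (2024) proved a Bernstein–von Mises theorem for locally asymptotically normal models of fixed dimension, and Flury et al. (2026) studied constrained fiducial inference for Gaussian models. Cui and Hannig (2019) treated an unrestricted survival function. Cui, Hannig and Edlefsen (2024), hereafter CHE, constructed a fiducial distribution for the Cox (1972) model and proved a Bernstein–von Mises theorem for the log hazard ratio.

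The construction of CHE relies on the baseline hazard being arbitrary, so that the equations for it always have a solution. In their Appendix B they remark that a smoothness restriction would reweight the fiducial distribution by the probability that a solution exists. We know of no analysis of the reweighted distribution. The weight is the volume of a nonlinear image of a function class in a space whose dimension is the number of failures, and the results above do not apply to it.

In this paper, we show how far the theorem of CHE extends along the standard scale of Nikol'skii balls for the log hazard. We work with one bounded covariate, fixed follow-up and a smooth interior truth. The answer is periodic in the assumed smoothness $s>1$. For one and the same analytic truth, and large radii, $s=1.5$ gives asymptotically exact intervals, $s=1.9$ gives an error of order $n^{-1/5}$, $s=2$ gives inconsistency, and $s=2.5$ gives asymptotically exact intervals again. All four restrictions are true.

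The closest results are Bayesian. Castillo (2012a) proved a Bernstein–von Mises theorem for the Cox model with a Gaussian prior on the log hazard, and Castillo (2012b) showed that Gaussian priors can bias semiparametric posteriors. We borrow from this work the device of shifting the nuisance parameter along the least favorable direction. Here there is no prior to shift, so we linearize the fiducial inversion and estimate the resulting volumes by convexity.

Section 2 defines the restricted fiducial distribution, and Section 3 states the main results. Section 4 shows why the restriction is placed on the logarithm of the hazard. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The fiducial distribution for the Cox model revisited

We observe i.i.d. triples $(X_i,Y_i,\Delta_i)$, $i=1,\dots,n$, where $X_i\in\mathbb R$, $Y_i=\min(T_i,1)$ and $\Delta_i=I\{T_i\le1\}$. Given $X_i$, the failure time $T_i$ has hazard $\exp\{\phi(t)+\beta X_i\}$. Let $t_1<\dots<t_m$ be the observed failure times, let $t_0=0$, and let $i_k$ be the subject who fails at $t_k$. Put

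$$
S_n(\beta,t)=\sum_{i=1}^n I\{Y_i\ge t\}e^{\beta X_i},\qquad q_k(\beta)=\frac{e^{\beta X_{i_k}}}{S_n(\beta,t_k)},\qquad L_n=\prod_{k=1}^m q_k .
$$

We write $\tilde\beta$ for the maximizer of the partial likelihood $L_n$.

CHE draw independent uniform variables $U_1^*,\dots,U_m^*$, conditioned on the interval $\{\beta:U_k^*\le q_k(\beta)\text{ for all }k\}$ being nonempty. They take $\beta^*$ to be either endpoint with equal probability. We denote its law by $P^*$.

Given $\beta^*=\beta$, they draw independent standard exponential variables $E_1^*,\dots,E_{m+1}^*$ and solve

$$
E_k^*=\int_{t_{k-1}}^{t_k}S_n(\beta,t)e^{\phi(t)}dt\quad(k\le m),\qquad E_{m+1}^*\ge\int_{t_m}^1S_n(\beta,t)e^{\phi(t)}dt \tag{1}
$$

for the baseline hazard.

### 2.2 Fiducial inversion for a smooth baseline hazard

Write $s=r+\alpha$, where $r\ge1$ is an integer and $0<\alpha\le1$. For functions on $[0,1]$ with $r$ weak derivatives in $L^2$, define

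$$
Q_h(f)=h^{-2\alpha}\int_0^{1-h}|f^{(r)}(t+h)-f^{(r)}(t)|^2dt,\qquad [f]^2=\sup_{0<h<1}Q_h(f).
$$

Let $\mathbb B$ be the space with norm $\|f\|=\max(\|f\|_2,[f])$. The Nikol'skii ball of order $s$ and radius $M$ is

$$
\mathcal F=\{\phi:\|\phi\|\le M\};
$$

see Tsybakov (2009, Section 1.2). For integer $s$ we have $\alpha=1$ and $[f]=\|f^{(s)}\|_2$, so $\mathcal F$ is a Sobolev ball.

**Definition 2.1.** Let $p_n(\beta)$ be the probability that (1) has a solution $\phi\in\mathcal F$. The restricted fiducial distribution is $P_s^*(d\beta)\propto p_n(\beta)P^*(d\beta)$.

This is the reweighting described by CHE. Equivalently, a draw $(\beta^*,E^*)$ is kept when it is compatible with the restriction.

Let $\pi f=(\int_0^{t_k}f)_{k\le m}\in\mathbb R^m$. Throughout, a supremum over an empty set is zero.

**Proposition 2.1.** *Under Conditions [1]–[2] below, with probability tending to one, $P_s^*$ has density proportional to $J_n(\beta)Z(\beta)$, where $J_n=\sum_k|(\log q_k)'|$ and*

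$$
Z(\beta)=e^{\beta\sum_kX_{i_k}}\int_{\mathbb R^m}\ \sup_{\phi\in\mathcal F:\ \pi e^\phi=z}\exp\Big\{-\int_0^1S_n(\beta,t)e^{\phi(t)}dt\Big\}\,dz. \tag{2}
$$

## 3 Theory

### 3.1 Conditions

Let $(\beta^\circ,\phi^\circ)$ be the true parameter. Define

$$
\mu(\beta,t)=E[I\{Y\ge t\}e^{\beta X}],\qquad \bar x(t)=\partial_\beta\log\mu(\beta^\circ,t).
$$

Thus $\bar x(t)$ is the mean covariate of a subject who fails at time $t$. The usual information is $H=E[\Delta\{X-\bar x(Y)\}^2]$. We use three conditions.

[1] The covariate $X$ is bounded and not almost surely constant.

[2] $\phi^\circ\in C^{r+2}[0,1]$ and $\|\phi^\circ\|<M$.

[3] $\Gamma:=\int_0^1(\phi^\circ)^{(r+1)}(t)\,\bar x^{(r+1)}(t)\,dt\ne0$.

Condition [2] rules out misspecification, boundary effects and a rough truth as causes of failure. Condition [3] is used only for the lower bounds.

**Remark 1.** Condition [3] is generic when $\beta^\circ\ne0$. We have $\bar x(t)=\bar x_0(\int_0^te^{\phi^\circ})$, where

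$$
\bar x_0(u)=\frac{E[X\exp(\beta^\circ X-ue^{\beta^\circ X})]}{E[\exp(\beta^\circ X-ue^{\beta^\circ X})]}.
$$

This function is analytic, bounded and nonconstant, so it is not a polynomial. If $\phi^\circ=a\bar x_0$, then $\Gamma/a\to\int_0^1(\bar x_0^{(r+1)})^2>0$ as $a\to0$. Since $\Gamma$ is continuous in $\phi^\circ\in C^{r+2}$ and analytic along lines, [3] holds on an open dense set. For all but countably many $a$, the single truth $a\bar x_0$ satisfies [3] for every $r$.

### 3.2 A sharp threshold for the Bernstein–von Mises theorem

**Theorem 3.1 (Non-integer smoothness).** *Let $s>1$ be a non-integer with fractional part $\alpha$, and assume [1]–[2].*

*(a) If $\alpha<3/4$, the total variation distance between $N(0,H^{-1})$ and the law of $\sqrt n(\beta^*-\tilde\beta)$ under $P_s^*$ tends to zero in probability.*

*(b) If $\alpha=3/4$ and [3] holds, the conclusion of (a) fails. There is $c>0$ such that, with probability tending to one,*

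$$
P_s^*\{\operatorname{sgn}(\Gamma)(\beta^*-\tilde\beta)>0\}\ge\tfrac12+c.
$$

*(c) If $\alpha>3/4$ and [3] holds, there are constants $0<c<C$ such that, in probability,*

$$
P_s^*\big\{c\,n^{-2(1-\alpha)}\le\operatorname{sgn}(\Gamma)(\beta^*-\beta^\circ)\le C\,n^{-2(1-\alpha)}\big\}\to1 .
$$

**Remark 2.** The threshold has an informal explanation. A smooth function uses a share of order $h^{2-2\alpha}$ of the allowance $Q_h\le M^2$. The data resolve the scale $h\approx1/n$. Freeing that share lets about $n$ coordinates expand by a factor $1+cn^{2\alpha-2}$, which changes the log volume by order $n^{2\alpha-1}$. The restriction therefore acts as a roughness penalty of this size. It competes with a score of size $\sqrt n$, and the two balance at $\alpha=3/4$.

### 3.3 Inconsistency at integer smoothness

Let $\ell(\beta,\phi)=E[\Delta\{\beta X+\phi(Y)\}-e^{\beta X}\int_0^Ye^\phi]$ be the expected log likelihood.

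**Theorem 3.2 (Integer smoothness).** *Let $s\ge2$ be an integer, and assume [1]–[2]. The function*

$$
\ell(\beta,\phi)+\tfrac12P(\Delta=1)\log\big(1-[\phi]^2/M^2\big) \tag{3}
$$

*has a unique maximizer $(\beta^\dagger,\phi^\dagger)$ on $\mathbb R\times\mathcal F$. The $P_s^*$-probability of every neighborhood of $\beta^\dagger$ tends to one in probability. If [3] holds, then $\beta^\dagger\ne\beta^\circ$ for all sufficiently large $M$.*

The two theorems and the asymptotic normality of $\tilde\beta$ give the following.

**Corollary 3.1 (Coverage).** *Under [1]–[2], equal-tailed intervals of $P_s^*$ at any fixed level have asymptotically correct coverage if $0<\alpha<3/4$. Under [1]–[3], their coverage tends to zero if $3/4<\alpha<1$, and also if $s\ge2$ is an integer and $M$ is sufficiently large.*

These failures are not caused by a lack of information, since $\sqrt n(\tilde\beta-\beta^\circ)$ converges to $N(0,H^{-1})$ in every case.

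## 4 Restricting the hazard itself

One might place the restriction on the hazard instead of its logarithm. In a two-sample comparison, the fiducial hazard ratio then diverges whatever the true effect is.

**Proposition 4.1.** *Let $s>1$, let $X$ be a nondegenerate Bernoulli variable, and let the true hazard be positive and continuous. In Definition 2.1, replace $\phi\in\mathcal F$ by $e^\phi\in\mathcal F$. For some constant $C$, the fiducial probability of $\{\beta^*\ge s\log n-C\}$ then tends to one in probability.*

## 5 Discussion

In the setting of Section 3, the theorem of CHE extends to Nikol'skii balls whose order $s>1$ has fractional part in $(0,3/4)$, and this range cannot be enlarged.

Our proofs use the quadratic form of $Q_h$, and we make no claim for balls defined by other norms. We have not treated random censoring, several covariates or $s\le1$. The lower bounds say nothing when $\Gamma=0$, which includes $\beta^\circ=0$. Finally, we have followed the order of inversion in CHE. Selecting $\beta^*$ only after both sets of equations have been imposed would define a different distribution, which we have not analyzed.

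# Appendix

## A Preliminaries

Constants $c,C>0$ may depend on $s$, $M$ and the true distribution, and $n$ is taken large. Terms $o(\cdot)$ are uniform over the indicated sets.

We use the following standard facts for real or complex functions (Triebel, 1983; Runst and Sickel, 1996; Edmunds and Triebel, 1996).

- **(F1)** If $\alpha<1$, then $\mathbb B$ is the real interpolation space $(W^{r,2},W^{r+1,2})_{\alpha,\infty}$. If $\alpha=1$, it is $W^{r+1,2}$.
- **(F2)** $\mathbb B$ embeds compactly in $C^\kappa$ for $\kappa<s-1/2$. Also $\|f^{(j)}\|_2\le C\|f\|_2^{1-j/s}\|f\|^{j/s}$ for $j\le r$.
- **(F3)** $\|fg\|\le C(\|f\|_\infty\|g\|+\|f\|\,\|g\|_\infty)$.
- **(F4)** For $\rho\le1$, $\mathcal F$ is covered by $\exp(C\rho^{-1/s})$ sup-norm balls of radius $\rho$.

We also use the Prékopa–Leindler inequality (see Gardner, 2002). If nonnegative integrable functions on $\mathbb R^m$ satisfy $h((1-\theta)x+\theta y)\ge h_0(x)^{1-\theta}h_1(y)^\theta$ for all $x,y$, then $\int h\ge(\int h_0)^{1-\theta}(\int h_1)^\theta$. For indicators this is the Brunn–Minkowski inequality. The suprema over fibers in $\mathcal F$ below are upper semicontinuous, because $\mathcal F$ is compact in $C[0,1]$.

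**Proof of Proposition 2.1.** With probability tending to one, $\tilde\beta$ is finite and two different covariate values are at risk at time 1. Each $\log q_k$ is then strictly concave, and the feasible interval is bounded.

Almost surely, its upper endpoint is $\beta$ exactly when $U_k^*=q_k(\beta)$ for one $k$ with $q_k'(\beta)<0$, and $U_j^*<q_j(\beta)$ for $j\ne k$. This endpoint therefore has density proportional to $L_n\sum_k(q_k'/q_k)_-$. The lower endpoint has the positive parts and the same normalizing constant. Hence $P^*$ has density proportional to $L_nJ_n$. (The formula in Appendix E of CHE has additional weights in the sum. We use the one just derived from the definition.)

In (1), substitute $E_k^*=S_n(\beta,t_k)(z_k-z_{k-1})$ with $z_0=0$, and integrate out $E_{m+1}^*$. The Jacobian $\prod_kS_n(\beta,t_k)$ cancels the denominator of $L_n$, so $L_np_n=Z$. ∎

The function $J_n$ is bounded by $Cn$ and is $Cn$-Lipschitz. Also $J_n/n$ converges in probability, uniformly on compact sets, to $E[\Delta|X-\partial_\beta\log\mu(\beta,Y)|]>0$.

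**A good event.** Fix a constant $K$, write $\delta=\beta-\beta^\circ$, and let $N_n(t)=\sum_kI\{t_k\le t\}$. Define

$$
\xi_n=n^{-1/2}\sup_{t\le1,\ |\delta|\le K}\big\{|N_n-EN_n|+|S_n-n\mu|+|\partial_\beta(S_n-n\mu)|\big\}.
$$

The function classes involved are Donsker, so $\xi_n=O_P(1)$.

Divide $[0,1]$ into $n$ equal intervals, and each of these into $2r+7$ equal parts. Call an interval *good* if each of its $r+3$ even-numbered parts contains a failure time. We work on the event that

- $\xi_n\le\log n$;
- every subinterval of $[0,1]$ of length $b=(\log n)^2/n$ contains a failure time;
- at least $cn$ intervals are good.

The density of observed failures is bounded above and below. A union bound and the bounded differences inequality therefore show that this event has probability tending to one.

**Likelihood bounds.** The full log likelihood is

$$
\ell_n(\beta,\phi)=\sum_k\{\beta X_{i_k}+\phi(t_k)\}-\int_0^1S_n(\beta,t)e^{\phi(t)}dt.
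$$

Write $\ell_n(\phi)=\ell_n(\beta^\circ,\phi)$. These functions are concave, and $Cn$-Lipschitz in the sup norm on bounded sets.

For $u$ in a bounded subset of $\mathbb B$, the difference $\ell_n(\phi^\circ+u)-\ell_n(\phi^\circ)$ has mean $-n\int(e^u-1-u)e^{\phi^\circ}\mu(\beta^\circ,\cdot)$. By integration by parts and (F2), it deviates from its mean by at most $C\xi_n\sqrt n\|u\|_2^{1-1/s}$. Treating $\|u\|_2\le n^{-1/5}$ and $\|u\|_2>n^{-1/5}$ separately gives

$$
-Cn\|u\|_2^2-o(\sqrt n)\le\ell_n(\phi^\circ+u)-\ell_n(\phi^\circ)\le-cn\|u\|_2^2+o(\sqrt n). \tag{4}
$$

The least favorable submodel is given by

$$
\psi_\beta=\log\frac{\mu(\beta,\cdot)}{\mu(\beta^\circ,\cdot)},\qquad a_n(\beta)=\ell_n(\beta,\phi^\circ-\psi_\beta)-\ell_n(\phi^\circ).
$$

The map $\beta\mapsto\psi_\beta$ is smooth into $C^{r+2}$, with derivative $\bar x$ at $\beta^\circ$. Direct subtraction gives

$$
\ell_n(\beta,\phi)-a_n(\beta)-\ell_n(\phi+\psi_\beta)=-\int(e^{\phi+\psi_\beta}-e^{\phi^\circ})\{S_n(\beta,\cdot)e^{-\psi_\beta}-S_n(\beta^\circ,\cdot)\}.
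$$

Hence, for $|\delta|\le K$ and $\phi\in\mathcal F$,

$$
|\ell_n(\beta,\phi)-a_n(\beta)-\ell_n(\phi+\psi_\beta)|\le C\xi_n\sqrt n\,|\delta|\,\|\phi+\psi_\beta-\phi^\circ\|_2. \tag{5}
$$

The function $a_n$ is a sum of i.i.d. terms with bounded derivatives on $|\delta|\le K$. Its mean $nE[\Delta\{\delta\bar x(Y)-\psi_\beta(Y)\}]$ has a negative second derivative and is maximal at $\beta^\circ$. Thus

$$
-Cn\delta^2-O_P(\sqrt n)|\delta|\le a_n(\beta)\le-cn\delta^2+O_P(\sqrt n)|\delta|. \tag{6}
$$

Uniformly for bounded $z$,

$$
a_n(\beta^\circ+z/\sqrt n)=zG_n-Hz^2/2+o_P(1), \tag{7}
$$

where $G_n=a_n'(\beta^\circ)/\sqrt n$ is the normalized efficient score. We use the classical expansion $\sqrt n(\tilde\beta-\beta^\circ)=G_n/H+o_P(1)$ (Andersen and Gill, 1982).

## B Linearizing the inversion

The integral (2) is over an image of $\mathcal F$ under a nonlinear map. We change coordinates to make this map almost linear. Fix $1/2<\kappa<\min(1,s-1/2)$ and put $\epsilon=b^\kappa$, so that $n\epsilon=o(\sqrt n)$.

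**Lemma B.1.** *There are maps $W:2\mathcal F\to\mathbb B$ and $\zeta:2\mathcal F\to\mathbb R$ such that $W$ and $\zeta/n$ are bounded by $C\epsilon$ and are $C\epsilon$-Lipschitz. With $\Psi=\mathrm{id}+W$, they satisfy*

$$
Z(\beta)=\int_{\mathbb R^m}\ \sup_{\phi\in\mathcal F:\ \pi\Psi(\phi)=x}e^{\ell_n(\beta,\phi)+\zeta(\phi)}\,dx\qquad\text{for all }\beta. \tag{8}
$$

**Proof.** *Step 1: interpolation.* Choose nodes $0=\tau_0<\tau_1<\dots<\tau_N$ with spacings in $[b,2b]$ and $1-\tau_N<2b$, where $\tau_1,\dots,\tau_N$ are failure times. Take a smooth partition of unity $\{\chi_j\}$ on $[0,1]$ with $\chi_j(\tau_i)=I\{i=j\}$, with $\chi_j$ supported within $2b$ of $\tau_j$, and with $|\chi_j^{(i)}|\le C_ib^{-i}$.

For a function $\lambda$ with primitive $\Lambda(t)=\int_0^t\lambda$, let $\Lambda_j$ be the polynomial of degree at most $r+1$ that interpolates $\Lambda$ at the $r+2$ nodes nearest $\tau_j$. Put $\hat\Lambda=\sum_j\chi_j\Lambda_j$ and $\hat\lambda=\hat\Lambda'$. This linear operation interpolates at the nodes and reproduces polynomials of degree $r+1$. It also satisfies $|\hat\Lambda^{(i)}(t)|\le Cb^{-i}\sup_{|u-t|\le Cb}|\Lambda(u)|$.

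Subtracting local Taylor polynomials of $\Lambda$ of degree $i$ gives, for $0\le i\le r+1$,

$$
b^{-1}\|(\Lambda-\hat\Lambda)^{(i)}\|_2+\|\hat\lambda^{(i)}\|_2+b\|\hat\lambda^{(i+1)}\|_2\le C\|\lambda^{(i)}\|_2.
$$

By (F1), this implies the first bound below. The second follows by subtracting local linear functions and using $\mathbb B\subset C^\kappa$:

$$
\begin{aligned}
b^{-1}\|\Lambda-\hat\Lambda\|+\|\hat\lambda\|+b\|\hat\lambda'\|&\le C\|\lambda\|,\\
b^{-1}\|\Lambda-\hat\Lambda\|_\infty+\|\lambda-\hat\lambda\|_\infty+b\|\hat\lambda'\|_\infty&\le C\epsilon\|\lambda\|.
\end{aligned} \tag{9}
$$

*Step 2: the new coordinates.* Let $\lambda=e^\phi$, where $\phi$ may be complex and $\|\phi\|<3M$. By (F3), $\|e^{\pm\phi}\|\le C$. Write $\hat\lambda=\lambda(1+v)$, so that $\|v\|\le C$ and $\|v\|_\infty\le C\epsilon$. Set $\log\hat\lambda=\phi+\log(1+v)$ and define

$$
\Theta(t)=\int_0^t\log\hat\lambda+\frac{\Lambda(t)-\hat\Lambda(t)}{\hat\lambda(t)},\qquad\Psi(\phi)=\Theta'.
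$$

Differentiation gives

$$
W(\phi)=\Big\{\log(1+v)-\frac v{1+v}\Big\}-(\Lambda-\hat\Lambda)\hat\lambda'\,e^{-2\phi}(1+v)^{-2}.
$$

By (F3) and induction, $\|v^j\|\le C(C\epsilon)^{j-1}$. The series in braces starts with $v^2$, so its norm is at most $C\epsilon$. By (F3) and (9), $\|(\Lambda-\hat\Lambda)\hat\lambda'\|\le C\epsilon$, and the remaining factors have bounded norm. Hence $\|W(\phi)\|\le C\epsilon$. Since $W$ is holomorphic, Cauchy's estimate gives the Lipschitz bound on $2\mathcal F$.

*Step 3: the Jacobian.* The vector $x=(\Theta(t_k))_k=\pi\Psi(\phi)$ is a smooth function $\Phi$ of $z=(\Lambda(t_k))_k$ alone. The outputs at nodes depend only on the inputs at nodes. Any other output $x_k$ depends on these inputs and, linearly with coefficient $1/\hat\lambda(t_k)$, on $z_k$. So the derivative of $\Phi$ is block triangular.

In the node block, pass from values to averages over $I_j=[\tau_{j-1},\tau_j]$, in both input and output. This leaves the determinant unchanged. If $y_j$ is the average of $\lambda$ on $I_j$, then $\hat\lambda=Ry$ for a linear map $R$ with $\operatorname{avg}_{I_j}Ry=y_j$ and $\|Ry\|_\infty\le C|y|_\infty$. The node block is $y\mapsto(\operatorname{avg}_{I_j}\log Ry)_j$.

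By (9), $\hat\lambda(\tau_j)/\hat\lambda=1+O(\epsilon)$ on $I_j$. The derivative of this block is therefore $\operatorname{diag}(1/\hat\lambda(\tau_j))A$, where $A$ is within $C\epsilon$ of the identity in the $\ell_\infty$ operator norm. It follows that

$$
\frac1{\det D\Phi}=\exp\Big\{\sum_k\phi(t_k)+\zeta(\phi)\Big\},\qquad\zeta(\phi)=\sum_k\log\{1+v(t_k)\}-\operatorname{tr}\log A.
$$

The function $\zeta$ is holomorphic and bounded by $Cn\epsilon$, which gives its Lipschitz bound.

*Step 4: injectivity.* Suppose two real $\phi_1,\phi_2\in\mathcal F$ give the same $x$. Write $\log\hat\lambda_1-\log\hat\lambda_2=w\,R(y^1-y^2)$, where $w=\int_0^1\{(1-u)\hat\lambda_1+u\hat\lambda_2\}^{-1}du$. On each $I_j$ the left side has average zero, and $w$ is constant up to a factor $1+O(\epsilon)$. Thus $|y^1-y^2|_\infty\le C\epsilon|y^1-y^2|_\infty$, so $y^1=y^2$. The triangular structure shows that the other inputs agree too.

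Changing variables from $z$ to $x$ in (2) now gives (8). ∎

For $g$ in a bounded subset of $\mathbb B$, define

$$
F(g)=\log\int\sup_{\phi\in\mathcal F:\ \pi\Psi(\phi)=x}e^{\ell_n(\phi+g)+\zeta(\phi)}dx,\qquad
\bar F(g)=\log\int\sup_{\phi\in\mathcal F:\ \pi\phi=x}e^{\ell_n(\phi+g)}dx.
$$

The error in the next lemma is proportional to $\theta$. This lets estimates accurate to $o(\sqrt n)$ control steps of length $n^{-1/2}$ to within $o(1)$.

**Lemma B.2.** *We have $(1-C\epsilon)\mathcal F\subset\Psi(\mathcal F)\subset(1+C\epsilon)\mathcal F$ and $|F-\bar F|\le Cn\epsilon$. For $0\le\theta\le1$,*

$$
F((1-\theta)g_0+\theta g_1)-F(g_0)\ge\theta\{\bar F(g_1)-\bar F(g_0)-Cn\epsilon\}. \tag{10}
$$

**Proof.** If $\phi\in\mathcal F$, then $\Psi(\phi)/(1+C\epsilon)$ lies in $\mathcal F$ and within $O(\epsilon)$ of $\phi$. This gives the second inclusion and, after rescaling $x$, the bound $F\le\bar F+Cn\epsilon$.

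For $\phi_0,\phi_1\in\mathcal F$, put $\bar\phi=(1-\theta)\phi_0+\theta(1-C_0\epsilon)\phi_1$. The map $u\mapsto(1-\theta)W(\phi_0)-W(\bar\phi+u)$ sends $\mathcal F$ to itself and is $C\epsilon$-Lipschitz. Its value at zero has norm at most $C_1\theta\epsilon$, with $C_1$ independent of $C_0$. It therefore has a fixed point with $\|u\|\le2C_1\theta\epsilon$.

Take $C_0=2C_1/M$. Then $\phi_\theta=\bar\phi+u$ belongs to $\mathcal F$, and

$$
\Psi(\phi_\theta)=(1-\theta)\Psi(\phi_0)+\theta(1-C_0\epsilon)\phi_1.
$$

Write $g_\theta=(1-\theta)g_0+\theta g_1$. Concavity of $\ell_n$ and the Lipschitz bounds give

$$
\ell_n(\phi_\theta+g_\theta)+\zeta(\phi_\theta)\ge(1-\theta)\{\ell_n(\phi_0+g_0)+\zeta(\phi_0)\}+\theta\ell_n(\phi_1+g_1)-C\theta n\epsilon.
$$

By Prékopa–Leindler, $F(g_\theta)\ge(1-\theta)F(g_0)+\theta\bar F(g_1)-C\theta n\epsilon$. Together with $F\le\bar F+Cn\epsilon$, this proves (10). The case $\theta=1$ gives the remaining assertions. ∎

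## C Volume estimates

Write $\mathcal V(\mathcal A)=\operatorname{vol}(\pi\mathcal A)/\operatorname{vol}(\pi\mathcal F)$. The first lemma is a volume version of the familiar link between metric entropy and small balls (cf. Kuelbs and Li, 1993).

**Lemma C.1.** *For $\rho\le1$, the set $\mathcal F_\rho=\{u\in\mathcal F:\|u\|_\infty\le\rho\}$ satisfies $\mathcal V(\mathcal F_\rho)\ge\exp(-C\rho^{-1/s})$.*

**Proof.** By (F4), the intersection $\mathcal A$ of $\mathcal F$ with some ball of radius $\rho$ has at least this relative volume. Since $(\mathcal A-\mathcal A)/2\subset\mathcal F_\rho$, the claim follows from Brunn–Minkowski. ∎

Let $Q_h(f,u)$ be the bilinear form of $Q_h$. For $f\in C^{r+2}$, the increment $f^{(r)}(t+h)-f^{(r)}(t)$ and its derivative in $t$ are both $O(h)$. Integration by parts gives

$$
|Q_h(f,u)|\le C\|f\|_{C^{r+2}}\,h^{1-2\alpha}\sup_t|u^{(r-1)}(t+h)-u^{(r-1)}(t)|. \tag{11}
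$$

Put $d_n=n^{2\alpha-1}$.

**Lemma C.2.** *Let $\alpha<1$ and $M'<M$. Uniformly over $f$ in a bounded subset of $C^{r+2}$ with $\|f\|\le M'$,*

$$
\log\mathcal V\{\phi\in\mathcal F:\|\phi-f\|_\infty\le n^{-1/3}\}\ge-C(d_n+n^{1/3}).
$$

**Proof.** Let $\gamma=\min(2-2\alpha,2/3)$. By (F2), for $u\in\mathcal F$ the function $u^{(r-1)}$ is Lipschitz if $\alpha>1/2$, and Hölder of order $\alpha+1/3$ otherwise. Since $Q_h(f)\le Ch^{2-2\alpha}$, (11) yields

$$
Q_h(f+u)\le Q_h(u)+C_1h^\gamma. \tag{12}
$$

Let $\mathcal A_j=\mathcal F_{\rho_j}$ with $\rho_j=c_12^{-js}$. We have $Q_h(u)^{1/2}\le2h^{-\alpha}\|u^{(r)}\|_2$. By (F2), a small enough $c_1$ therefore ensures that

$$
Q_h(u)^{1/2}\le\min(M-M',M/2)\qquad(u\in\mathcal A_j,\ h\ge2^{-j}).
$$

Let $j_0$ be the first index with $\rho_j\le n^{-1/3}$, and let $j_1=\lceil\log_2n\rceil$. Put $w_j=4C_1M^{-2}2^{-j\gamma}$ for $j_0<j\le j_1$. Choose $w_{j_0}$ so that the weights sum to $1-w_{j_1}$; it is positive for large $n$. Consider

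$$
\mathcal A=\sum_{j=j_0}^{j_1}w_j\mathcal A_j\subset\mathcal A_{j_0}.
$$

For $u\in\mathcal A$ we check that $Q_h(f+u)\le M^2$ at every scale.

- If $h\ge2^{-j_0}$, this is the triangle inequality.
- If $2^{-j}\le h<2^{1-j}$ with $j_0<j\le j_1$, then $Q_h(u)\le M^2(1-w_j/2)$, and (12) applies.
- If $h<2^{-j_1}$, then $Q_h(u)\le M^2(1-w_{j_1})$, and (12) applies.

Also $\|f+u\|_2\le M'+n^{-1/3}\le M$. So $f+\mathcal A$ lies in the required set. Brunn–Minkowski and Lemma C.1 give

$$
\log\mathcal V(\mathcal A)\ge m\log(1-w_{j_1})-C\sum_jw_j2^j\ge-C(n^{1-\gamma}+2^{j_0}).
$$

Finally, $n^{1-\gamma}=\max(d_n,n^{1/3})$ and $2^{j_0}\le Cn^{1/3}$. ∎

The converse estimate turns unused smoothness into volume.

**Lemma C.3.** *Let $\alpha<1$ and $\sigma,C_0>0$. There are $c>0$, a linear map $\Xi$ on $\mathbb B$, and a matrix $\tilde\Xi$ with $\pi\Xi=\tilde\Xi\pi$, such that:*

*(i) $\Xi\phi\in\mathcal F$ whenever $\|\phi\|_2\le M$ and $Q_h(\phi)\le M^2-\sigma h^{2-2\alpha}$ for all $h$;*

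*(ii) $\log\det\tilde\Xi-C_0n\|\Xi\phi-\phi\|_\infty\ge c\,d_n$ for all $\phi\in\mathcal F$.*

**Proof.** In each good interval $I$, pick a failure time from each even-numbered part. Let $c_I(\phi)$ be the divided difference of $\int_0^t\phi$ at these $r+3$ points. It is a linear function of $\pi\phi$, and its coefficients have exact order $n^{r+2}$.

Take a smooth bump $B_I$ of width of order $1/n$, supported in $I$ and nonzero at exactly one of the points. Normalize it so that $c_I(B_I')=1$. Then $|B_I^{(i+1)}|\le Cn^{i-r-1}$. The map $\Pi\phi=\sum_Ic_I(\phi)B_I'$ induces on $\mathbb R^m$ a projection of rank $\nu\ge cn$.

The divided difference annihilates polynomials of degree $r+1$. Taylor's formula therefore gives

$$
|c_I(\phi)|\le Cn^{3/2}\|\phi^{(r)}-\operatorname{avg}_I\phi^{(r)}\|_{L^2(I)}.
$$

For $\phi\in\mathcal F$, the squares of the norms on the right sum to at most $n\int_0^{1/n}h^{2\alpha}Q_h(\phi)\,dh\le M^2n^{-2\alpha}$. Thus $\|(\Pi\phi)^{(i)}\|_2\le Cn^{i-s}$ for $i\le r+1$. In particular,

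$$
\|\Pi\phi\|_\infty=o(1),\qquad Q_h(\Pi\phi)^{1/2}\le C_1\min\{1,(nh)^{1-\alpha}\}.
$$

Set $\Xi=(1-\omega)\,\mathrm{id}+a\omega\Pi$, where $\omega=c_2n^{2\alpha-2}$. For fixed $a$ and $c_2$,

$$
\log\det\tilde\Xi=\omega(a\nu-m)+o(n\omega),\qquad\|\Xi\phi-\phi\|_\infty\le\{C+o(1)\}\omega,
$$

with $C$ independent of $a$. Choosing $a$ large gives (ii).

Next choose $h_0$ with $aC_1h_0^{1-\alpha}\le M$, and let $\phi$ be as in (i). For $h\le h_0/n$ we have $Q_h(\Xi\phi)^{1/2}\le(1-\omega)M+\omega M$. For larger $h$,

$$
Q_h(\Xi\phi)^{1/2}\le M-\frac\sigma{2M}(h_0/n)^{2-2\alpha}+aC_1\omega\le M
$$

if $c_2$ is small. Finally, $\|\Xi\phi\|_2\le(1-\omega)M+o(\omega)\le M$. ∎

## D Proofs of the main results

Put $F_0=\ell_n(\phi^\circ)+\log\operatorname{vol}(\pi\mathcal F)$.

**Reduction to a compact set.** We have

$$
\sup_{\phi\in\mathcal F}\ell_n(\beta,\phi)\le Cn+\sum_i(\Delta_i\beta X_i-cY_ie^{\beta X_i}).
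$$

The sum is concave in $\beta$, and by [1] its mean tends to $-\infty$ in both directions. With probability tending to one, the right side is therefore at most $Cn-cn|\beta|$ for all $\beta$. By (8) and Lemma B.2, $Z(\beta)\le e^{F_0+Cn-cn|\beta|}$ everywhere, while $Z(\beta)\ge e^{F_0-Cn}$ for $|\delta|\le1$. We fix $K$ so large that $P_s^*(|\delta|>K)\to0$ in probability.

For $g$ bounded in $\mathbb B$, (4) gives

$$
\bar F(g)\le F_0+o(\sqrt n). \tag{13}
$$

If $\alpha<1$ and $\|g\|_{C^{r+2}}$ is below a small constant, then (4) and Lemma C.2 with $f=\phi^\circ-g$ give

$$
\bar F(g)\ge F_0-Cd_n-o(\sqrt n). \tag{14}
$$

By Lemma B.2, both bounds also hold for $F$.

**Lemma D.1.** *Let $\alpha<1$. There is $\eta>0$ such that, for distinct $\beta,\beta'$ within $\eta$ of $\beta^\circ$,*

$$
\Big|\frac{F(\psi_{\beta'})-F(\psi_\beta)}{\beta'-\beta}\Big|\le Cd_n+o(\sqrt n). \tag{15}
$$

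*If also $\alpha\ge3/4$ and [3] holds, then*

$$
\operatorname{sgn}(\Gamma)\,\frac{F(\psi_{\beta'})-F(\psi_\beta)}{\beta'-\beta}\ge c\,d_n. \tag{16}
$$

**Proof.** Take a small constant $\delta_0$, and $\eta\le\delta_0/2$. Put

$$
w=\frac{\psi_{\beta'}-\psi_\beta}{|\beta'-\beta|},\qquad g_0=\psi_\beta,\qquad g_1=g_0+\delta_0w,\qquad\theta=\frac{|\beta'-\beta|}{\delta_0}.
$$

Then $(1-\theta)g_0+\theta g_1=\psi_{\beta'}$. Applying (10), (13) and (14), and then exchanging $\beta$ and $\beta'$, proves (15).

For (16), label the points so that $\beta'-\beta$ has the sign of $\Gamma$. Since $d_n\ge\sqrt n$, it suffices by (10) to show that $\bar F(g_1)-\bar F(g_0)\ge cd_n$.

As $h\to0$, we have $h^{2\alpha-2}Q_h(\phi^\circ,\bar x)\to\Gamma$. Fix $h_1$ so that the error in this limit is at most $|\Gamma|/4$ for $h\le h_1$. Let $\mathcal N=\{\phi\in\mathcal F:\|\phi-\phi^\circ\|_2\le\eta'\}$. Since $\alpha>1/2$, (F2) shows that $\|(\phi-\phi^\circ)^{(r)}\|_\infty\to0$ uniformly on $\mathcal N$ as $\eta'\to0$. Also, $w$ is within $C\eta$ of $\operatorname{sgn}(\Gamma)\bar x$ in $C^{r+2}$. For small $\eta'$ and $\eta$, (11) therefore gives

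$$
Q_h(\phi,w)\ge\tfrac12|\Gamma|h^{2-2\alpha}\qquad(\phi\in\mathcal N,\ h\le h_1).
$$

For the same $\phi$ and $h$, and small $\delta_0$,

$$
Q_h(\phi-\delta_0w)\le M^2-(\delta_0|\Gamma|-C\delta_0^2)h^{2-2\alpha}\le M^2-\tfrac12\delta_0|\Gamma|h^{2-2\alpha}.
$$

For $h>h_1$,

$$
Q_h(\phi-\delta_0w)^{1/2}\le\|\phi^\circ\|+2h_1^{-\alpha}\|(\phi-\phi^\circ)^{(r)}\|_2+C\delta_0.
$$

This is below $M$ by a fixed margin when $\eta'$ and $\delta_0$ are small, and so is $\|\phi-\delta_0w\|_2$. Thus $\phi-\delta_0w$ satisfies the hypothesis of Lemma C.3(i) with a fixed $\sigma>0$.

Apply that lemma with $C_0n$ a Lipschitz constant of $\ell_n$. The map $\phi\mapsto\Xi(\phi-\delta_0w)$ sends $\mathcal N$ into $\mathcal F$ and induces an affine map of $\mathbb R^m$. Since $\phi-\delta_0w+g_1=\phi+g_0$, a change of variables gives

$$
e^{\bar F(g_1)}\ge e^{cd_n}\int\sup_{\phi\in\mathcal N:\ \pi\phi=x}e^{\ell_n(\phi+g_0)}dx.
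$$

Decrease $\eta$ so that $\|g_0\|_2\le\eta'/2$. By (4), the corresponding integral over $\mathcal F\setminus\mathcal N$ is at most $e^{F_0-cn}$. By (14), the displayed integral is then at least $e^{\bar F(g_0)}/2$. This proves (16). ∎

**Proof of Theorem 3.1.** Let $D_n(\beta)=F(\psi_\beta)-F(0)$. By (5) and (8), uniformly for $|\delta|\le K$,

$$
\log\frac{Z(\beta)}{Z(\beta^\circ)}=a_n(\beta)+D_n(\beta)+O_P(\sqrt n)|\delta|. \tag{17}
$$

Bound $D_n$ by (15) when $|\delta|\le\eta$, and by (13)–(14) otherwise. With (6), this gives

$$
\log\frac{Z(\beta)}{Z(\beta^\circ)}\le-cn\delta^2+\{Cd_n+O_P(\sqrt n)\}|\delta|. \tag{18}
$$

*Parts (a) and (b).* When $z=\sqrt n\delta$ is bounded, the remainder in (17) is in fact $o_P(1)$. To see this, fix $\rho>0$. By (4), functions with $\|\phi+\psi_\beta-\phi^\circ\|_2>\rho$ contribute at most $e^{F_0-c\rho^2n+o(n)}$ to $e^{F(\psi_\beta)}$. This is negligible by (14), even after multiplication by the factor $e^{O_P(1)}$ allowed by (5). For the other functions, the error in (5) is $\rho\,O_P(1)$. Now let $\rho\to0$.

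By (7) and the properties of $J_n$, the density of $z$ is thus proportional on bounded sets to

$$
\exp\{zG_n-Hz^2/2+D_n(\beta^\circ+z/\sqrt n)+o_P(1)\}.
$$

Since $d_n\le\sqrt n$, the term $D_n$ is bounded on such sets by (15). Hence (18) shows that the law of $z$ is tight in probability.

If $\alpha<3/4$, then $D_n=o(1)$ on bounded sets by (15). The law of $z$ is then within $o_P(1)$ of $N(G_n/H,H^{-1})$ in total variation, which proves (a).

Let $\alpha=3/4$ and, by symmetry, $\Gamma>0$. By (16), $D_n(\beta^\circ+z/\sqrt n)-cz$ is nondecreasing in $z$. Conditionally on any bounded interval, the law of $z$ therefore stochastically dominates $N((G_n+c)/H,H^{-1})$, up to an error $o_P(1)$. Letting the interval grow gives

$$
P_s^*(\beta^*>\tilde\beta)\ge P\{N(0,1)\le c/\sqrt H\}-o_P(1),
$$

which proves (b).

*Part (c).* Again let $\Gamma>0$, and put $\delta_n=d_n/n$. Now $d_n/\sqrt n\to\infty$. By (6), (16) and (17), there are small constants $c_1,c_2$ such that, with probability tending to one,

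$$
\log\{Z(\beta)/Z(\beta^\circ)\}\ge c_2n\delta_n^2\qquad\text{for }c_1\delta_n\le\delta\le2c_1\delta_n.
$$

The same three estimates make this log ratio nonpositive for $-\eta\le\delta\le0$. By (18), it is nonpositive for $C\delta_n\le|\delta|\le K$ if $C$ is large. Also by (18), it is at most $c_2n\delta_n^2/2$ for $0\le\delta\le c\delta_n$ if $c$ is small. Since $J_n$ has exact order $n$ on $|\delta|\le K$,

$$
P_s^*\{|\delta|\le K,\ \delta\notin[c\delta_n,C\delta_n]\}\le C\delta_n^{-1}\exp(-c_2n^{4\alpha-3}/2)\to0.\qquad∎
$$

**Proof of Theorem 3.2.** The function (3) is upper semicontinuous, and tends to $-\infty$ uniformly in $\phi$ as $|\beta|\to\infty$. By [1] it is strictly concave where finite. So the maximizer exists and is unique. Enlarge $K$ so that $|\beta^\dagger-\beta^\circ|<K$.

By (5), Lemma B.2 and the uniform law of large numbers,

$$
\log Z(\beta)=\log\int\sup_{\phi\in\mathcal F:\ \pi\phi=x}e^{n\ell(\beta,\phi)}dx+o_P(n).
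$$

Fix $f\in\mathcal F$ and $\eta>0$. If $u$ is bounded in $\mathbb B$ and $\|u\|_\infty\to0$, then $u^{(s)}\to0$ weakly in $L^2$. For small $\rho$, it follows that

$$
\big|[f+u]^2-[f]^2-[u]^2\big|\le\eta M^2\qquad(u\in2\mathcal F,\ \|u\|_\infty\le\rho).
$$

Put $\vartheta_\pm=(1-[f]^2/M^2\pm\eta)^{1/2}$. For small $\rho$, the set $\{\phi\in\mathcal F:\|\phi-f\|_\infty\le\rho\}$ is contained in $f+\vartheta_+\mathcal F$, so its relative volume is at most $\vartheta_+^m$. If $\|f\|<M$ and $\eta,\rho$ are small, the set contains $f+\vartheta_-\mathcal F_\rho$. By Lemma C.1, its relative volume is then at least $\vartheta_-^m\exp(-C\rho^{-1/s})$.

Now $m/n\to P(\Delta=1)$. Use a finite cover of $\mathcal F$ by these neighborhoods for the upper bound. For the lower bound, use a neighborhood of $af$, where $f$ maximizes (3) at the given $\beta$, and let $a\uparrow1$. It follows that $n^{-1}\log\{Z(\beta)/\operatorname{vol}(\pi\mathcal F)\}$ converges in probability to the maximum of (3) over $\phi$. The convergence is uniform on $|\delta|\le K$, because $\log Z$ is $Cn$-Lipschitz there. This proves concentration at $\beta^\dagger$.

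Finally, $\ell$ is maximal at the truth. Comparing the values of (3) at its maximizer and at the truth gives $[\phi^\dagger]\le[\phi^\circ]$, and $\ell(\beta^\dagger,\phi^\dagger)\to\ell(\beta^\circ,\phi^\circ)$ as $M\to\infty$.

Suppose that $\beta^\dagger=\beta^\circ$ along a sequence $M\to\infty$. Then $u=\phi^\dagger-\phi^\circ$ satisfies $\int(e^u-1-u)\to0$, so $\|u\|_1\to0$. Since $\|u^{(s)}\|_2$ is bounded, $u\to0$ uniformly and $u^{(s)}\to0$ weakly. In particular, $\phi^\dagger$ is eventually interior to $\mathcal F$.

By the definition of $\bar x$, the derivative of $\ell$ at $(\beta^\circ,\phi)$ in the direction $(1,-\bar x)$ vanishes for every $\phi$. Stationarity of (3) therefore forces $\int(\phi^\dagger)^{(s)}\bar x^{(s)}=0$. In the limit $\Gamma=0$, which contradicts [3]. ∎

**Proof of Proposition 4.1.** Proposition 2.1 holds for the new class with the same proof. Let $m_1$ be the number of failures with $X=1$. With probability tending to one, $m_1\ge cn$, some subject with $X=0$ fails, and some subject with $X=1$ survives to time 1.

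By (2), $Z(\beta)\le e^{\beta m_1}\operatorname{vol}(\pi\mathcal F)$ for all $\beta$. The hazards $n^{-s}+u/2$ with $u\in\mathcal F_{n^{-s}}$ are positive and belong to $\mathcal F$. By Lemma C.1, their relative volume is at least $e^{-Cn}$. For $|\beta-s\log n|\le1$, it follows that

$$
Z(\beta)\ge e^{-Cn}n^{sm_1}\operatorname{vol}(\pi\mathcal F).
$$

On this interval $e^\beta\ge n$, so $J_n\ge1/2$, while $J_n\le n$ everywhere. The fiducial probability of $\{\beta^*<s\log n-C'\}$ is therefore at most $Ce^{Cn-C'm_1}$. This tends to zero when $C'$ is large. ∎
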